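# Carrying a Subspace Forward: The Minimax Regret of Lifelong Linear Bandits with Arbitrary Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner solves $N$ linear bandit tasks one after another, each for $\tau\ge d^2$ rounds. The reward vectors lie in an unknown $m$-dimensional subspace of $\mathbb R^d$. Each task has its own arbitrary action set, which may depend on what happened in earlier tasks. We show that for $N\ge m$ the minimax regret is, up to logarithmic factors,
$$\sqrt\tau\,\Big(Nm+\sqrt m\,(dN)^{3/4}+d\sqrt{mN}\Big).$$
The first and last terms form the known lower bound. The middle term is new, and it shows that reaching the per-task regret of an oracle who knows the subspace takes about $d^3/m^2$ tasks rather than $d^2/m$. We attain the rate by restarting a regularized least squares estimator in epochs, while an exponential weights layer selects the subspace that defines the regularizer. The algorithm needs no task diversity, no curvature of the action sets, no lower bound on the reward vectors, and no knowledge of $m$. We extend the upper bound to approximately shared subspaces and to shared sparsity.

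## 1. Introduction

A learner faces a sequence of linear bandit tasks and must finish each one before the next begins. The tasks are related, because their reward vectors lie in a common low-dimensional subspace. Solving them separately costs regret of order $d\sqrt\tau$ per task, while knowing the subspace would reduce this to $m\sqrt\tau$. Three difficulties stand between these two rates.

- *Hidden representation:* the subspace must be inferred from bandit feedback, and every sample spent on it counts toward the regret.
- *Lack of diversity:* the early tasks need not span the subspace, so a new direction can appear at any time.
- *Arbitrary action sets:* the available actions need not cover the space evenly, and they can change from task to task in response to earlier decisions.

**Example 1 (Product Recommendation).** A retailer serves one customer segment after another. Preferences are linear in many product features, but are driven by a few latent tastes. The catalog offered to a segment depends on earlier recommendations, since successful products sell out.

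**Example 2 (Advertising Campaigns).** An agency runs successive campaigns whose response models share a few factors. Each campaign has its own finite set of creatives, prepared after the previous campaign has been reviewed.

The standard lower bound for such problems is $\Omega(Nm\sqrt\tau+d\sqrt{mN\tau})$. Duong et al. (2024) gave the first upper bound without task diversity, for ellipsoidal action sets and reward vectors of constant norm. It improves on solving the tasks separately when $N\gg m\sqrt\tau$. They left the widening of this range as an open problem, and noted the gap to the lower bound. To our knowledge, the minimax rate for general action sets has not been determined.

We determine it up to logarithmic factors. Write
$$\Gamma=Nm+\sqrt m\,(dN)^{3/4}+d\sqrt{mN}.\tag{1}$$
Our contributions are the following.

- Every policy incurs regret $\widetilde\Omega(\Gamma\sqrt\tau)$ (Theorem 1). At $N=d^2/m$, this exceeds the known lower bound by a factor $(d/m)^{1/4}$.
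- When $m$ is known, the Survey-and-Focus (SF) algorithm has regret $\widetilde O(\Gamma\sqrt\tau)$ (Theorem 3). It improves on solving the tasks separately as soon as $m\ll\min\{d,N\}$, which is the widest possible range.
- When $m$ is unknown, a self-tuned version has the same guarantee for all $m$ simultaneously (Theorem 4). It also adapts to an unknown amount of misspecification (Theorem 5).

The minimax regret per task therefore passes through three phases.

| Number of tasks | $m\le N\le d$ | $d\le N\le d^3/m^2$ | $N\ge d^3/m^2$ |
|---|---|---|---|
| Regret per task, divided by $\sqrt\tau$ | $d\sqrt{m/N}$ | $(d^3m^2/N)^{1/4}$ | $m$ |

Section 2 reviews earlier work and Section 3 states the model. Section 4 gives the lower bound. Section 5 develops the estimator, and Sections 6 and 7 treat known and unknown rank. Section 8 gives extensions and Section 9 concludes. Complete proofs are in the appendix.

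## 2. Related Works

### 2.1. Concurrent Multi-Task Linear Bandits

Yang et al. (2021) introduced the model in which all tasks are played in parallel, and proved the lower bound $\Omega(Nm\sqrt\tau+d\sqrt{mN\tau})$. Yang et al. (2022) matched it on the unit ball for diverse tasks. Hu et al. (2021) allowed general action sets that change in every round, and obtained $\widetilde O(N\sqrt{dm\tau}+d\sqrt{mN\tau})$. Cella et al. (2023) treated stochastically generated finite action sets. These algorithms use data from all tasks from the first round on, so they do not apply when tasks arrive in sequence.

### 2.2. Lifelong Linear Bandits

Qin et al. (2022) studied sequential tasks with ellipsoidal action sets under a diversity assumption, which Duong et al. (2024) removed. Duong et al. (2026) gave efficient algorithms without diversity whose regret matches the standard lower bound for large $N$. They also proved that lower bound for the sequential model. Theorem 1 shows that it is not attainable for all $N$ when the action sets are arbitrary.

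| | Setting | Regret, up to logarithms |
|---|---|---|
| Separate tasks | arbitrary action sets | $Nd\sqrt\tau$ |
| Qin et al. (2022) | ellipsoid, diverse tasks | $Nm\sqrt\tau+dm\sqrt{N\tau}$ |
| Duong et al. (2024) | ellipsoid, constant norms | $Nm\sqrt\tau+(N\tau)^{2/3}dm^{1/3}+Nd^2+\tau md$ |
| This paper (upper and lower bound) | arbitrary action sets | $Nm\sqrt\tau+\sqrt{m\tau}(dN)^{3/4}+d\sqrt{mN\tau}$ |

### 2.3. Techniques from Earlier Works and Further Contrasts

Cheung et al. (2019) use exponential weights across blocks to choose a parameter of a restarted linear bandit algorithm. Duong et al. (2024) run exponential weights over a net of subspaces. Our algorithm has the same two levels. In both of those works, the upper level pays for a loss range proportional to the length of a block. Ours is updated after a preliminary sample from the block and before its choice is used, which removes this dependence.

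The analysis of that update is in the style of exponentially weighted aggregation of projection estimators (Leung and Barron 2006, Dalalyan and Tsybakov 2008). Penalizing the complement of an estimated subspace appears in Jun et al. (2019). Our designs are a form of inverse gap weighting (Abe and Long 1999, Lee et al. 2021, Zhu et al. 2022), and the geometric damping of errors across epochs follows Gupta et al. (2019). We also use weight sharing (Herbster and Warmuth 1998) and self-confident tuning (Auer et al. 2002).

For quadratic rewards, Lattimore and Hao (2021) and Huang et al. (2021) showed that a learner gains by repeatedly amplifying a weak correlation with the hidden vector. Our lower bound uses an environment that prevents such amplification.

## 3. Problem Formulation for Lifelong Linear Bandits

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_V^2=x^\top Vx$. For a subspace $S$, let $\mathrm{dist}_V(\theta,S)=\min_{u\in S}\|\theta-u\|_V$. Mutual information is denoted by $\mathsf I$ and entropy by $\mathrm{Ent}$. The symbols $O$ and $\Omega$ hide absolute constants, and $\widetilde O$ and $\widetilde\Omega$ also hide powers of
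$$\Lambda=\ln(1+N\tau).$$
Throughout, $d\ge2$, $1\le m\le d$ and $\tau\ge d^2$. In particular, $\Lambda\ge1$.

### 3.2. Learning Protocol

The environment fixes an $m$-dimensional subspace $S^*\subseteq\mathbb R^d$. At the start of task $n=1,\dots,N$, it chooses a nonempty compact subset $\mathcal A_n$ of the unit ball and a vector $\theta_n\in S^*$ with $\|\theta_n\|\le1$. Both may depend on the history of the earlier tasks, and both stay fixed during the task.

The learner is shown $\mathcal A_n$. In round $t=1,\dots,\tau$, it plays $a_{n,t}\in\mathcal A_n$ and observes
$$Y_{n,t}=\langle a_{n,t},\theta_n\rangle+\xi_{n,t}.$$
The noise variables are i.i.d., independent of the past, and satisfy $\mathbb Ee^{x\xi}\le e^{x^2/2}$ for all real $x$. Hence they have mean zero and variance at most one. The regret is
$$\mathcal R=\mathbb E\sum_{n=1}^N\sum_{t=1}^\tau\max_{a\in\mathcal A_n}\langle a-a_{n,t},\theta_n\rangle .$$

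## 4. Lower Bound

**Theorem 1.** *Let $N\ge m$. For every policy, there is an environment with standard Gaussian noise in which*
$$\mathcal R=\Omega\Big(\sqrt\tau\,\big(Nm+\Lambda^{-1/2}\sqrt m\,(dN)^{3/4}+d\sqrt{mN}\big)\Big).$$
*The reward vectors are fixed in advance. Each $\mathcal A_n$ is the unit ball of a subspace determined by the actions played in earlier tasks.*

*Proof Sketch.* The full proof is in Appendix A. Only the middle term is new. Draw $\theta_n=\sigma Bw_n$, where $B\in\mathbb R^{d\times m}$ and $w_n\in\mathbb R^m$ are standard Gaussian. After each task, the environment finds the played action most correlated with $B$. If the correlation exceeds a logarithmic threshold, that direction is withdrawn from all later action sets.

The withdrawn directions are orthogonal, so their total correlation is at most $\|B\|_F^2$. Actions below the threshold reveal $B$ only through the covariance of the rewards, at a rate of $\widetilde O(m(\tau\sigma^2)^2)$ nats per task. For $\tau\sigma^2\approx\sqrt{d/N}$, the whole interaction thus reveals a small fraction of $dm$ nats. The withdrawn directions then contain only a small part of $B$. The best available action continues to earn about $\sigma\sqrt{dm}$, and the learner earns much less. ∎

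## 5. Subspace-Regularized Least Squares Estimator

This section describes one epoch of a task with action set $\mathcal A$ and reward vector $\theta$. Its inputs are an integer length $h\in[8d\Lambda,\tau]$, a tolerance $\varepsilon>0$, and a current estimate $\hat\theta$. Define
$$\hat\Delta(a)=\max_{a'\in\mathcal A}\langle a'-a,\hat\theta\rangle,\qquad g(a)=\varepsilon+\hat\Delta(a),\qquad\gamma=\frac{8\Lambda}{h\varepsilon}.$$
We build two lists of actions with the following procedure, which uses no new rewards.

> **Design**$(Q,\beta)$. Start with an empty list. While some $a\in\mathcal A$ has $\|a\|^2_{Q^{-1}}>\beta g(a)$, append one such $a$ and replace $Q$ by $Q+aa^\top$. Return the list and the final matrix.

The *survey list* and the matrix $V$ are the output of Design$(I/d,\ d\gamma)$. For a subspace $S$ of dimension $k\ge1$, let $P_S$ be the orthogonal projector onto $V^{1/2}S$, and put
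$$W_0=I+\frac{4d}{k}\,V^{1/2}(I-P_S)V^{1/2}.$$
The *focus list* for $S$ and the matrix $W$ are the output of Design$(W_0,\ k\gamma)$. Thus the survey measures all $d$ directions coarsely, and the focus list measures the $k$ directions of $S$ finely.

**Lemma 1.** *Both calls terminate, and the following hold.*

*(a) The survey list has at most $h/4$ entries. After at most $2d\Lambda$ entries are excluded, the rest have $\sum g(a)\le h\varepsilon/4$.*

*(b) The focus list has at most $h/2$ entries and $\sum g(a)\le h\varepsilon/2$. Moreover, $\ln(\det W/\det W_0)\le2k\Lambda$.*

After playing the focus list $(a_s)$ and observing the rewards $(Y_s)$, we estimate $\theta$ by
$$\hat\theta^+=W^{-1}\sum_sa_sY_s.\tag{2}$$
To describe the error, define the *misfit* $\ell$ and the *cost* $c$ of a subspace by
$$\mu=V^{-1/2}(V-I/d)\,\theta,\qquad\ell(S)=\|(I-P_S)\mu\|^2,\qquad c(S)=\frac{\ell(S)}2+\frac{k^2}d .$$
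We have $\|(I-P_S)V^{1/2}\theta\|=\mathrm{dist}_V(\theta,S)$. Also $\|V^{-1/2}\theta/d\|^2\le1/d$, because $V\succeq I/d$. Therefore
$$\big|\sqrt{\ell(S)}-\mathrm{dist}_V(\theta,S)\big|\le d^{-1/2}.\tag{3}$$

**Theorem 2.** *Let $F=k\|\hat\theta^+-\theta\|_W^2$. Then $\langle a,\hat\theta^+-\theta\rangle^2\le\gamma g(a)F$ for all $a\in\mathcal A$. The expectation of $F$ over the noise of the focus list is at most $16\Lambda d\,c(S)$.*

Both results are proved in Appendix B.

## 6. Survey-and-Focus (SF) Algorithm: An Optimal Strategy with Known Rank

### 6.1. Design Intuition and Design Details

By Theorem 2, it suffices to find subspaces of small total cost. A single survey may be too noisy to rule out a bad subspace, but it gives an unbiased estimate of the misfit of every subspace at once. We play the survey list twice, with rewards $(Y_s)$ and $(Y'_s)$, and set
$$y=V^{-1/2}\sum_sa_sY_s,\qquad y'=V^{-1/2}\sum_sa_sY'_s,\qquad f(S)=y^\top(I-P_S)y'+\eta k+\frac{k^2}d,\tag{4}$$
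where $k=\dim S$ and $\eta$ is a learning rate. The first term of $f(S)$ has mean $\ell(S)$. Most of its noise is common to all subspaces, and cancels in an exponential weights update. The remainder has variance of order $k+\ell(S)$.

Let $\mathcal S$ be a finite family of nonzero subspaces that includes $\mathbb R^d$, let $q_0$ be a distribution on it, and let $0<\eta\le1/2$. In each task, epoch $j$ has length $h_j=2^{j-1}\lceil8d\Lambda\rceil$. Let $J\ge0$ be the number of complete epochs that fit in $\tau$ rounds, so that $J\le2\Lambda$. We number the epochs of all tasks consecutively by $i=1,\dots,K$, where $K=NJ$. A subscript $i$ marks the quantities of epoch $i$.

> **Algorithm 1 (SF).** At the start of each task, set $\hat\theta=0$. In each epoch $i$ of the task:
>
> 1. Choose a tolerance $\varepsilon_i$. Build the survey list, play it twice, and compute $f_i$ by (4).
> 2. With $\delta_{\mathbb R^d}$ the point mass at $\mathbb R^d$, set
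> $$\bar q_i=\frac{Kq_{i-1}+\delta_{\mathbb R^d}}{K+1},\qquad M_i=-\frac1\eta\ln\sum_S\bar q_i(S)e^{-\eta f_i(S)},\qquad q_i(S)=\bar q_i(S)e^{\eta(M_i-f_i(S))}.$$
> 3. Draw $S_i\sim q_i$. Build the focus list for $S_i$ and play it.
> 4. Play a maximizer of $\langle a,\hat\theta\rangle$ for the rest of the epoch. Then replace $\hat\theta$ by the estimate (2).
>
> After $J$ epochs, play a maximizer of $\langle a,\hat\theta\rangle$ until the task ends.

By Lemma 1, steps 1 and 3 fit inside the epoch. The estimate is reset in every task, while the distribution $q_i$ is carried forward.

**Default parameters.** Take a $(1/\tau)$-net of the unit sphere with at most $(3\tau)^d$ points. For every $k\le d$ and every $k$-tuple of net points, include in $\mathcal S$ a $k$-dimensional subspace containing the tuple. Let $q_0$ draw $k$ uniformly and then draw the tuple uniformly. Set $\eta=\min\{1/2,\sqrt{d/N}\}$. None of these choices depends on $m$.

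### 6.2. Regret Analysis

Let $\mathcal F_{i-1}$ contain everything determined before epoch $i$, including the action set and reward vector of its task. The next lemma shows that the observable number $M_i$ bounds the cost of the selected subspace in expectation, and that these numbers have a small sum.

**Lemma 2.** *(a) $\mathbb E[c_i(S_i)\mid\mathcal F_{i-1}]\le\mathbb E[M_i\mid\mathcal F_{i-1}]$.*

*(b) Let $S^\circ\in\mathcal S$ have dimension $m$, and suppose that $\sum_i\ell_i(S^\circ)\le\Theta$ almost surely. Put*
$$\Psi=\Theta+K\Big(\eta m+\frac{m^2}d\Big)+\frac{1+\ln(1/q_0(S^\circ))}\eta .$$
*Then*
$$\mathbb E\sum_{i=1}^KM_i\le\Psi,\qquad\mathbb E\max_{0\le i\le K}\sum_{l\le i}M_l\le\Psi+2\sqrt{2\Theta+dK}.$$

*(c) With the default parameters, there is such an $S^\circ$ with $\Theta=4K/d$ and $\Psi\le10\Lambda\Gamma^2/(dN)$.*

**Proposition 1.** *Suppose that each $\varepsilon_i$ is $\mathcal F_{i-1}$-measurable and bounded below by a positive constant. Then*
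$$\mathcal R\le70Nd\Lambda^2+4\,\mathbb E\sum_ih_i\varepsilon_i+3072\,\Lambda^2d\;\mathbb E\sum_i\frac{M_i}{\varepsilon_i}.$$

*Proof Sketch.* The full proofs are in Appendices C and D. The algorithm never eliminates an action, so it can recover from a poor subspace. Each epoch inherits a quarter of the previous estimation error, while the epoch length only doubles. The total effect of one epoch's error is therefore a convergent geometric series. Theorem 2 and Lemma 2(a) bound its first term. ∎

**Theorem 3.** *With the default parameters and a constant tolerance $\varepsilon$, the SF algorithm has*
$$\mathcal R=O\Big(Nd\Lambda^2+N\tau\varepsilon+\frac{\Lambda^3\Gamma^2}{N\varepsilon}\Big).$$
*If $m$ is known, the choice $\varepsilon=\Lambda^{3/2}\Gamma/(N\sqrt\tau)$ gives $\mathcal R=O(\Lambda^2\Gamma\sqrt\tau)$.*

*Proof.* Insert Lemma 2(b) and (c) into Proposition 1, and use $\sum_ih_i\le N\tau$. For the second claim, note that $Nd\le N\sqrt\tau\le\Gamma\sqrt\tau$. ∎

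## 7. Self-Tuned SF Algorithm: Adapting to the Unknown Rank

### 7.1. Design Intuition and Design Details

The rank enters Theorem 3 only through the tolerance. By Proposition 1, the best tolerance depends on $\sum_iM_i$, and the learner observes the partial sums. We therefore set
$$H_0=2d+\frac\Lambda\eta,\qquad H_i=H_0+\max_{0\le i'\le i}\sum_{l\le i'}M_l,\qquad\varepsilon_i=\Lambda\sqrt{\frac{dH_{i-1}}{N\tau}}.\tag{5}$$
The weight that step 2 places on $\mathbb R^d$ prevents $H_i$ from more than doubling in one epoch.

### 7.2. Regret Analysis

**Theorem 4.** *With the default parameters and the tolerances (5), the SF algorithm does not use $m$, and it has $\mathcal R=O(\Lambda^2\Gamma\sqrt\tau)$ for every $m$.*

The proof is in Appendix E. Together with Theorem 1, this determines the minimax regret for $N\ge m$ within a factor $O(\Lambda^{5/2})$.

### 7.3. Further Remarks

**Remark 1 (Fewer Tasks than the Rank).** For $N<m$, the minimax regret is $\widetilde\Theta(Nd\sqrt\tau)$. The lower bound is Theorem 1 with rank $N$, and the upper bound follows by solving the tasks separately.

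**Remark 2 (Action Sets Fixed in Advance).** The middle term of Theorem 1 uses action sets that react to earlier tasks. The other two terms use a single fixed action set. For action sets chosen in advance, Theorem 4 is thus optimal up to logarithms when $m\le N\le d$ or $N\ge d^3/m^2$. We do not claim optimality between these ranges for that subclass.

**Remark 3 (Computation).** The default family has size exponential in the dimension, as does the net of Duong et al. (2024). Our results concern regret and do not give a polynomial-time algorithm.

## 8. Extensions to Other Models of Sharing

Proposition 1 and Lemma 2(a), (b) hold for any family $\mathcal S$, and do not use the assumption $\theta_n\in S^*$. We give two consequences, both proved in Appendix F.

### 8.1. Approximately Shared Subspaces

**Theorem 5.** *Replace the condition $\theta_n\in S^*$ by the following: for every $n$, some $u_n\in S^*$ with $\|u_n\|\le1$ satisfies $|\langle a,\theta_n-u_n\rangle|\le\nu$ on $\mathcal A_n$. The algorithm of Theorem 4, which knows neither $m$ nor $\nu$, has $\mathcal R=\widetilde O(\Gamma\sqrt\tau+N\tau\sqrt d\,\nu)$.*

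Hu et al. (2021) obtain the same additional term for concurrent tasks when $\nu$ is known.

### 8.2. Shared Sparsity

**Theorem 6.** *Suppose that $S^*$ is spanned by $m$ unknown coordinate vectors and that $m$ is known. With suitable parameters, the SF algorithm has $\mathcal R=\widetilde O(Nm\sqrt\tau+N^{3/4}\sqrt{dm\tau})$.*

## 9. Conclusion

We determined the minimax regret of lifelong linear bandits with arbitrary action sets, up to logarithmic factors. The rate has an intermediate phase in which the regret per task decays as $N^{-1/4}$, and it is attained without knowing the rank. We have not addressed efficient computation, or the intermediate phase for action sets chosen in advance.

# Appendix: Proofs

## A. Proof of Theorem 1

It suffices to prove each of the three terms separately.

### A.1. The first and last terms

These terms are known, and we include the short argument. We use Theorem 24.2 of Lattimore and Szepesvári (2020). It states that on the unit ball of $\mathbb R^p$, with standard Gaussian noise and $T\ge p/2$ rounds, every policy has regret at least $p\sqrt T/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=p^2/(48T)$.

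Split the tasks into consecutive groups, and give all tasks of a group the same reward vector. Once the vectors of the earlier groups are fixed, the learner's behavior in the next group is a randomized single-task policy. So the theorem can be applied to one group after another.

For the term $Nm\sqrt\tau$, use $N$ groups and the unit ball of a fixed $m$-dimensional subspace. For the term $d\sqrt{mN\tau}$, use the unit ball of $\mathbb R^d$ and $m$ groups of $\lfloor N/m\rfloor$ tasks, with zero reward vectors in any remaining tasks. In both cases the vectors span at most $m$ dimensions. They have norm at most one because $\tau\ge d^2$.

### A.2. The construction for the middle term

Put
$$\kappa=10^{-3},\qquad L=\frac{\ln(N\tau/\kappa)}\kappa,\qquad\rho=\frac\kappa L\sqrt{\frac dN},\qquad\sigma^2=\frac\rho\tau .$$
Then $1/\kappa\le L=O(\Lambda)$. If $N<d$, the middle term is at most the last. If $N\ge d$ and $m>\kappa d/L$, then
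$$\sqrt m(dN)^{3/4}\le N\sqrt{dm}\le Nm\sqrt{L/\kappa},$$
and the first term suffices. We may therefore assume that
$$N\ge d,\qquad m\le\kappa d/L.\tag{6}$$

Let $B=(b_1,\dots,b_m)\in\mathbb R^{d\times m}$ and $w_1,\dots,w_N\in\mathbb R^m$ have independent standard Gaussian entries. Set
$$\theta_n=\sigma Bw_n,\qquad Z(a)=\|B^\top a\|^2/m .$$
We restore the constraint $\|\theta_n\|\le1$ in A.4.

Let $U_1=\mathbb R^d$, and let $\mathcal A_n$ be the unit ball of $U_n$. After task $n$, put $Z_n=\max_tZ(a_{n,t})$.

- If $Z_n\le L$, set $G_n=0$ and $U_{n+1}=U_n$.
- If $Z_n>L$, let $G_n$ be the first round attaining the maximum, and set $U_{n+1}=U_n\cap a_{n,G_n}^\perp$.

The withdrawn actions are mutually orthogonal and have norm at most one. Hence
$$\sum_nmZ_n\mathbf 1\{Z_n>L\}\le\|B\|_F^2,\qquad\text{and so}\qquad\sum_n\Pr(G_n\ne0)\le\frac dL .\tag{7}$$

Fix the learner's random seed; we average over it at the end. Let $\mathcal T$ be the sequence of all rewards and all indices $G_n$, in the order in which they are generated. Every action and every action set is a function of the preceding part of $\mathcal T$.

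### A.3. The information bound

**Lemma 3.** $\mathsf I(B;\mathcal T)\le4\kappa dm$.

*Proof.* Let $\Xi_r$ consist of all columns $b_{r'}$ and all coordinates $w_{n,r'}$ with $r'\ne r$. It is independent of $b_r$ and contains $b_1,\dots,b_{r-1}$. Therefore
$$\mathsf I(B;\mathcal T)=\sum_{r=1}^m\mathsf I(b_r;\mathcal T,b_1,\dots,b_{r-1})\le\sum_{r=1}^m\mathsf I(b_r;\mathcal T\mid\Xi_r).$$
We expand each term on the right by the chain rule along $\mathcal T$.

*The indices.* The index $G_n$ contributes at most $\mathrm{Ent}(G_n)$. Entropy is at most the cross-entropy with the distribution that gives mass $\kappa/(N\tau)$ to each nonzero value. Thus
$$\mathrm{Ent}(G_n)\le\kappa L\Pr(G_n\ne0)+2\kappa/N.$$
By (7), the total over $n$ and $r$ is at most $3\kappa dm$.

*The rewards.* Fix $r$ and $n$, and write $w=w_{n,r}$ and $s_t=\sigma\langle a_{n,t},b_r\rangle$. Let $\mathcal G_t$ be generated by $b_r$, $\Xi_r$, and the part of $\mathcal T$ up to the $t$-th reward of task $n$. Then $s_t$ is $\mathcal G_{t-1}$-measurable, and $w$ is independent of $\mathcal G_0$.

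Given $\mathcal G_t$, the law of $w$ is $N(\hat w_t,v_t)$, where $\hat w_0=0$ and $v_t\le1$. Given $\mathcal G_{t-1}$, the increment $\hat w_t-\hat w_{t-1}$ is a centered Gaussian with variance
$$\frac{s_t^2v_{t-1}^2}{1+s_t^2v_{t-1}}\le s_t^2.$$

Subtract from $Y_{n,t}$ the contribution of the other columns, which is determined by $\Xi_r$ and the past. Given $\mathcal G_{t-1}$, the remainder has law $N(s_t\hat w_{t-1},1+s_t^2v_{t-1})$. The chain rule term of $Y_{n,t}$ is at most the expected Kullback–Leibler divergence of this law from $N(0,1)$. That divergence is
$$D_t=\tfrac12\big(s_t^2\hat w_{t-1}^2+s_t^2v_{t-1}-\ln(1+s_t^2v_{t-1})\big),$$
and it satisfies both
$$D_t\le\tfrac12s_t^2\hat w_{t-1}^2+\tfrac14s_t^4\qquad\text{and}\qquad D_t\le\tfrac12s_t^2\,\mathbb E[w^2\mid\mathcal G_{t-1}].\tag{8}$$
Let $\chi_t=\mathbf 1\{Z(a_{n,t'})\le L\text{ for all }t'\le t\}$. It is $\mathcal G_{t-1}$-measurable, nonincreasing in $t$, and the same for all $r$.

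*Rounds with $\chi_t=1$.* Put
$$A=\sum_t\chi_ts_t^2,\qquad\alpha=\mathbb EA^2,\qquad X=\sum_t\mathbb E[\chi_ts_t^2\hat w_{t-1}^2].$$
The martingale $x_t=\sum_{t'\le t}\chi_{t'}(\hat w_{t'}-\hat w_{t'-1})$ satisfies $x_{t-1}=\hat w_{t-1}$ whenever $\chi_t=1$. Its increments are conditionally Gaussian, so
$$\mathbb Ex_\tau^4\le\sum_t\mathbb E\big[6\chi_ts_t^2x_{t-1}^2+3\chi_ts_t^4\big]\le6X+3\alpha .$$
Since $x_t^2$ is a submartingale,
$$X\le\mathbb E[Ax_\tau^2]\le\sqrt{\alpha(6X+3\alpha)}.$$
All these moments are finite, so $X\le7\alpha$. The first bound in (8) now gives $\sum_t\mathbb E[\chi_tD_t]\le4\alpha$.

To bound $\alpha$, let $R$ be an orthogonal $m\times m$ matrix. Replacing $(B,(w_n)_n)$ by $(BR,(R^\top w_n)_n)$ preserves their joint law. It leaves the vectors $\theta_n$, the function $Z$, and hence $\mathcal T$ unchanged. Averaging over a uniformly random $R$ gives
$$\mathbb E\big[\chi_t\langle a_{n,t},b_r\rangle^4\big]=\frac3{m(m+2)}\,\mathbb E\big[\chi_t\|B^\top a_{n,t}\|^4\big]\le3L^2 .$$
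Hence $\alpha\le\tau\sum_t\mathbb E[\chi_ts_t^4]\le3\rho^2L^2$. Summed over $n$ and $r$, these rounds contribute at most $12mN\rho^2L^2=12\kappa^2dm$.

*Rounds with $\chi_t=0$.* These occur only in tasks with $Z_n>L$. Let $w_*^2=\max_{n,r}w_{n,r}^2$. A standard Gaussian $z$ has $\mathbb Ee^{z^2/4}=\sqrt2$, so $\mathbb Ew_*^2\le4\ln(2Nm)\le4\kappa L$. By the second bound in (8) and by (7), the total over $n$ and $r$ is at most
$$\frac\rho2\,\mathbb E\Big[w_*^2\sum_nmZ_n\mathbf 1\{Z_n>L\}\Big]\le\frac\rho2\,\mathbb Ew_*^2\;\mathbb E\|B\|_F^2\le2\kappa^2dm .$$

The three contributions add up to at most $(3\kappa+14\kappa^2)dm\le4\kappa dm$. ∎

### A.4. From information to regret

Let $\Pi_n$ be the projector onto $U_n^\perp$, and put $\Pi=\Pi_{N+1}$. The regret in round $t$ of task $n$ is at least
$$\|\theta_n\|-\|\Pi_n\theta_n\|-|\langle a_{n,t},\theta_n\rangle|.\tag{9}$$
We bound the three terms in turn.

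*The norm of the reward vector.* Write $\|\theta_n\|=\sigma\|w_n\|\|z_n\|$, where $z_n=Bw_n/\|w_n\|$ is standard Gaussian in $\mathbb R^d$ and independent of $w_n$. Then $\mathbb E\|\theta_n\|\ge(2/\pi)\sigma\sqrt{dm}$ and $\mathbb E\|\theta_n\|^2=\sigma^2dm$.

Let $\mathcal E$ be the event that $\|\theta_n\|\le1$ for all $n$. On its complement, some $\|w_n\|^2$ or $\|z_n\|^2$ exceeds $1/\sigma$. Since $\rho\le\kappa^2\sqrt{d/N}$ and $\tau\ge d^2$,
$$1/\sigma\ge d(N/d)^{1/4}/\kappa\ge\max\{4d,\ N^{1/4}/\kappa\}.$$
A Chernoff bound and the inequality $e^{-x}\le24/x^4$ give
$$\Pr(\mathcal E^c)\le2N\,2^{d/2}e^{-1/(4\sigma)}\le2Ne^{-1/(8\sigma)}\le48\cdot8^4\kappa^4\le\kappa .$$
By Cauchy–Schwarz, $\mathbb E[\|\theta_n\|\mathbf 1_{\mathcal E}]\ge(2/\pi-\sqrt\kappa)\,\sigma\sqrt{dm}$.

*The withdrawn part.* The projector $\Pi$ is a function of $\mathcal T$. Let
$$\phi=\tfrac14\|\Pi B\|_F^2-\tfrac{\ln2}2\,m\operatorname{rank}\Pi .$$
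Under the product of the marginal laws of $B$ and $\mathcal T$, the variable $e^\phi$ has mean one. The Donsker–Varadhan inequality therefore gives $\mathbb E\phi\le\mathsf I(B;\mathcal T)$ under the joint law. By Lemma 3 and (7),
$$\mathbb E\|\Pi B\|_F^2\le16\kappa dm+2dm/L\le18\kappa dm .$$
The vector $w_n$ is independent of $(B,\Pi_n)$, and $\Pi_n\preceq\Pi$. Hence $\mathbb E\|\Pi_n\theta_n\|\le\sqrt{18\kappa}\,\sigma\sqrt{dm}$.

*The learner's reward.* We have $|\langle a_{n,t},\theta_n\rangle|\le\sigma\sqrt{mZ_n}\,\|w_n\|$. By (6) and (7), $\sum_n\mathbb EZ_n\le NL+d\le2NL$. Cauchy–Schwarz and (6) then give
$$\sum_{n,t}\mathbb E|\langle a_{n,t},\theta_n\rangle|\le N\tau\sigma m\sqrt{2L}\le\sqrt{2\kappa}\,N\tau\sigma\sqrt{dm}.$$

Multiply (9) by $\mathbf 1_{\mathcal E}$, sum over all rounds, and take expectations. The expected regret restricted to $\mathcal E$ is at least
$$\Big(\frac2\pi-\sqrt\kappa-\sqrt{18\kappa}-\sqrt{2\kappa}\Big)N\tau\sigma\sqrt{dm}\ \ge\ 0.4\sqrt{\kappa/L}\,\sqrt{m\tau}\,(dN)^{3/4}.$$
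This remains true after averaging over the learner's seed. The event $\mathcal E$ depends only on $(B,(w_n)_n)$, so some realization in $\mathcal E$ gives at least this regret. That realization defines an admissible environment, with $S^*$ containing the columns of $B$. ∎

## B. Proofs of Lemma 1 and Theorem 2

We use the elliptical potential lemma (Abbasi-Yadkori et al. 2011, Lemma 11). If $Q_0\succ0$ and $Q_s=Q_{s-1}+a_sa_s^\top$, then
$$\sum_{s=1}^p\min\{1,\|a_s\|^2_{Q_{s-1}^{-1}}\}\le2\ln\frac{\det Q_p}{\det Q_0}.\tag{10}$$

*Proof of Lemma 1.* For each list, consider a prefix $a_1,\dots,a_p$ with $p\le\tau$. We show that $p\le h/4$ for the survey list and $p\le h/2$ for the focus list. As $h/2<\tau$, this also proves termination.

(a) The trace bound gives $\det Q_p/\det Q_0\le(1+p)^d$. By (10) and the selection rule,
$$\sum_{s\le p}\min\{1,d\gamma g(a_s)\}\le2d\Lambda .$$
Each term is at least $\min\{1,d\gamma\varepsilon\}=8d\Lambda/h$, so $p\le h/4$. At most $2d\Lambda$ entries have $d\gamma g(a_s)>1$. The others have $\sum g(a_s)\le2\Lambda/\gamma=h\varepsilon/4$.

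(b) Let $D=\ln(\det Q_p/\det W_0)$. Since $W_0\succeq I$, all the squared norms in (10) are at most one. Therefore
$$k\gamma\sum_{s\le p}g(a_s)\le2D.\tag{11}$$

Let $W_1=I+(4d/k)V$. The matrix $W_1-W_0$ is positive semidefinite of rank $k$. Hence $E=W_0^{-1}-W_1^{-1}$ has rank at most $k$ and satisfies $0\preceq E\preceq I$. Also $W_1^{-1}\preceq\frac k{4d}V^{-1}$.

Let $X$ be the matrix with rows $a_s^\top$. By concavity of $\ln\det$,
$$D=\ln\det(I+XW_0^{-1}X^\top)\le\ln\det(I+XEX^\top)+\operatorname{tr}(XW_1^{-1}X^\top)\le k\Lambda+\frac k{4d}\sum_{s\le p}\|a_s\|^2_{V^{-1}} .$$
The survey's stopping rule gives $\|a\|^2_{V^{-1}}\le d\gamma g(a)$ on $\mathcal A$. With (11), we obtain $D\le k\Lambda+D/2$, so $D\le2k\Lambda$. Then (11) gives $\sum g(a_s)\le4\Lambda/\gamma=h\varepsilon/2$. Since $g\ge\varepsilon$, it follows that $p\le h/2$. ∎

*Proof of Theorem 2.* The stopping rule gives $\|a\|^2_{W^{-1}}\le k\gamma g(a)$ on $\mathcal A$, and the first claim follows by Cauchy–Schwarz.

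The focus list is fixed before its rewards are drawn, and $\hat\theta^+-\theta=W^{-1}(\sum_sa_s\xi_s-W_0\theta)$. Therefore
$$\mathbb E\|\hat\theta^+-\theta\|_W^2\le\operatorname{tr}(I-W^{-1}W_0)+\|\theta\|_{W_0}^2\le2k\Lambda+1+\frac{4d}k\,\mathrm{dist}_V(\theta,S)^2 .$$
The second step applies $1-x\le-\ln x$ to the eigenvalues of $W^{-1}W_0$, and then uses Lemma 1(b). By (3), $\mathrm{dist}_V(\theta,S)^2\le2\ell(S)+2/d$. Thus
$$\mathbb EF\le2k^2\Lambda+k+8+8d\,\ell(S)\le16\Lambda d\,c(S).\qquad∎$$

## C. Proof of Lemma 2

(a) Condition on $\mathcal F_{i-1}$ and drop the index $i$. We have $y=\mu+\zeta$ and $y'=\mu+\zeta'$, where $\zeta$ and $\zeta'$ are independent. Since $\sum_sa_sa_s^\top\preceq V$, each of them satisfies $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{\|x\|^2/2}$ for all $x$. Each also has mean zero and covariance at most $I$.

Fix $S$ of dimension $k$, and write $P=P_S$ and $v=(I-P)\mu$. Then $Pv=0$, $\|v\|^2=\ell(S)$, and
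$$y^\top(I-P)y'=\ell(S)+\langle v,\zeta+\zeta'\rangle+\zeta^\top(I-P)\zeta'.\tag{12}$$
Let $z$ be an independent standard Gaussian vector. We integrate first over $\zeta'$, then use $e^{\eta^2\|P\zeta\|^2/2}=\mathbb E_ze^{\eta\langle Pz,\zeta\rangle}$ and integrate over $\zeta$:
$$\begin{aligned}
\mathbb Ee^{\eta(\zeta^\top P\zeta'-\langle v,\zeta+\zeta'\rangle)}
&\le e^{\eta^2\|v\|^2/2}\,\mathbb Ee^{\eta^2\|P\zeta\|^2/2-\eta\langle v,\zeta\rangle}\\
&\le e^{\eta^2\|v\|^2}\,\mathbb Ee^{\eta^2\|Pz\|^2/2}\\
&=e^{\eta^2\ell(S)}(1-\eta^2)^{-k/2}\ \le\ e^{\eta\ell(S)/2+\eta^2k}.
\end{aligned}$$
The last step uses $\eta\le1/2$. By (4) and (12), this says that
$$\mathbb E\exp\big(\eta[c(S)-f(S)+\zeta^\top\zeta']\big)\le1 .$$

The distribution $\bar q_i$ is $\mathcal F_{i-1}$-measurable. By the definition of $q_i$,
$$\mathbb E\exp\big(\eta[c(S_i)-M_i+\zeta^\top\zeta']\big)=\sum_S\bar q_i(S)\,\mathbb E\exp\big(\eta[c(S)-f(S)+\zeta^\top\zeta']\big)\le1 .$$
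Jensen's inequality and $\mathbb E\zeta^\top\zeta'=0$ prove (a).

(b) The update gives
$$q_l(S^\circ)\ge\frac K{K+1}\,q_{l-1}(S^\circ)\,e^{\eta(M_l-f_l(S^\circ))}.$$
Multiply these inequalities for $l\le i$, and use $q_i(S^\circ)\le1$ and $K\ln(1+1/K)\le1$. For every $i\le K$, we get
$$\sum_{l\le i}M_l\le\sum_{l\le i}f_l(S^\circ)+\frac{1+\ln(1/q_0(S^\circ))}\eta\le\Psi+\sum_{l\le i}\omega_l ,$$
where $\omega_l$ is the sum of the last two terms of (12) for $S^\circ$ in epoch $l$.

The $\omega_l$ are martingale differences. The three terms $\langle v,\zeta\rangle$, $\langle v,\zeta'\rangle$ and $\zeta^\top(I-P)\zeta'$ are uncorrelated, so the conditional variance of $\omega_l$ is at most $2\ell_l(S^\circ)+d$. Taking expectations gives the first claim. Doob's $L^2$ inequality gives the second.

(c) Replace each vector of an orthonormal basis of $S^*$ by a nearest net point, and let $S^\circ$ be the subspace assigned to this tuple. Every $u\in S^*$ with $\|u\|\le1$ is within distance $\sqrt m/\tau$ of $S^\circ$. Lemma 1(a) gives $V\preceq\tau I$, so
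$$\mathrm{dist}_V(u,S^\circ)^2\le m/\tau\le1/d.\tag{13}$$
By (3), $\ell_i(S^\circ)\le4/d$ in every epoch.

Moreover, $\ln(1/q_0(S^\circ))\le\ln d+dm\ln(3\tau)\le3dm\Lambda$. Using $K\le2N\Lambda$, $\eta\le\sqrt{d/N}$ and $1/\eta\le2+\sqrt{N/d}$, we obtain
$$\Psi\le\Lambda\Big(\frac{10Nm^2}d+6m\sqrt{dN}+8dm\Big)\le\frac{10\Lambda\Gamma^2}{dN}.\qquad∎$$

## D. Proof of Proposition 1

Fix a task, and let $\Delta(a)=\max_{a'\in\mathcal A}\langle a'-a,\theta\rangle$, which is at most 2. Call an estimate $\hat\theta$ *$e$-accurate* if
$$|\langle a,\hat\theta-\theta\rangle|\le\tfrac14\Delta(a)+e\qquad\text{for all }a\in\mathcal A .$$
Let $\hat a$ and $a^*$ maximize $\langle a,\hat\theta\rangle$ and $\langle a,\theta\rangle$, respectively. For an $e$-accurate estimate,
$$\hat\Delta(a)=\langle\hat a-a,\hat\theta\rangle\le\tfrac54\Delta(a)-\tfrac34\Delta(\hat a)+2e,\qquad\hat\Delta(a)\ge\langle a^*-a,\hat\theta\rangle\ge\tfrac34\Delta(a)-2e .$$
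Consequently,
$$\hat\Delta(a)\le\tfrac54\Delta(a)+2e,\qquad\Delta(a)\le2\hat\Delta(a)+3e.\tag{14}$$

Index the epochs of this task by $j$. The initial estimate is $e_1$-accurate with $e_1=1$. Suppose that the estimate entering epoch $j$ is $e_j$-accurate. Theorem 2, the AM–GM inequality and (14) give
$$|\langle a,\hat\theta^+-\theta\rangle|\le\frac{g(a)}8+2\gamma_jF_j\le\frac5{32}\Delta(a)+\frac{e_j}4+\frac{\varepsilon_j}8+2\gamma_jF_j .$$
So the next estimate is $e_{j+1}$-accurate with $e_{j+1}=e_j/4+\varepsilon_j/8+2\gamma_jF_j$. Since $h_{j+1}=2h_j$ and $h_j\gamma_j=8\Lambda/\varepsilon_j$,
$$h_{j+1}e_{j+1}=\frac{h_je_j}2+\frac{h_j\varepsilon_j}4+\frac{32\Lambda F_j}{\varepsilon_j}.$$
Summing this recursion yields
$$\sum_{j=1}^{J+1}h_je_j\le2h_1+\sum_{j=1}^J\Big(\frac{h_j\varepsilon_j}2+\frac{64\Lambda F_j}{\varepsilon_j}\Big).\tag{15}$$

In epoch $j$, the survey entries excluded in Lemma 1(a) account for at most $4d\Lambda$ rounds. By Lemma 1, the values of $\hat\Delta$ in all other rounds sum to at most $h_j\varepsilon_j$. By (14), the regret of the epoch is at most $8d\Lambda+2h_j\varepsilon_j+3h_je_j$. Fewer than $h_{J+1}$ rounds remain after the last epoch, and they cost at most $3h_{J+1}e_{J+1}$.

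Combining these bounds with (15), the regret of the task is at most
$$8d\Lambda J+6h_1+4\sum_{j\le J}h_j\varepsilon_j+192\Lambda\sum_{j\le J}\frac{F_j}{\varepsilon_j}.$$
The first two terms add up to at most $70d\Lambda^2$.

Now sum over the tasks. The factor $1/\varepsilon_i$ is bounded and $\mathcal F_{i-1}$-measurable, and the focus noise is drawn after $S_i$. Theorem 2 and Lemma 2(a) therefore give
$$\mathbb E[F_i/\varepsilon_i]\le16\Lambda d\,\mathbb E[c_i(S_i)/\varepsilon_i]\le16\Lambda d\,\mathbb E[M_i/\varepsilon_i].$$
The proposition follows. ∎

## E. Proof of Theorem 4

We have $f_i(\mathbb R^d)=\eta d+d\le2d$ and $\bar q_i(\mathbb R^d)\ge1/(K+1)$. Hence
$$M_i\le2d+\ln(K+1)/\eta\le H_0,$$
and so $H_{i-1}\le H_i\le2H_{i-1}$.

The weights $H_{i-1}^{-1/2}$ are positive and nonincreasing, and $\sum_{l\le i}M_l\le H_i-H_0$ for every $i$. Summation by parts gives
$$\sum_i\frac{M_i}{\sqrt{H_{i-1}}}\le\sum_i\frac{H_i-H_{i-1}}{\sqrt{H_{i-1}}}\le(1+\sqrt2)\sum_i\big(\sqrt{H_i}-\sqrt{H_{i-1}}\big)\le3\sqrt{H_K}.$$
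Also $\sum_ih_i\varepsilon_i\le\Lambda\sqrt{dN\tau H_K}$. Proposition 1, Jensen's inequality and Lemma 2(b) now yield
$$\mathcal R=O\Big(Nd\Lambda^2+\Lambda\sqrt{dN\tau\,\mathbb EH_K}\Big),\qquad\mathbb EH_K\le H_0+\Psi+2\sqrt{2\Theta+dK}.\tag{16}$$

Take $\Theta$ and $\Psi$ from Lemma 2(c). Both $H_0$ and $\sqrt{2\Theta+dK}$ are $O(\Lambda(d+\sqrt{dN}))$, and $d+\sqrt{dN}\le\Gamma^2/(dN)$. Thus $\mathbb EH_K=O(\Lambda\Gamma^2/(dN))$. Substituting into (16) and using $Nd\le\Gamma\sqrt\tau$ proves the theorem. ∎

## F. Proofs of Theorems 5 and 6

*Proof of Theorem 5.* In an epoch of length $h$, Lemma 1(a) gives $\|\theta_n-u_n\|_V^2\le4/d+h\nu^2/4$. Take $S^\circ$ as in Lemma 2(c). By (3) and (13),
$$\ell(S^\circ)\le\big(\|\theta_n-u_n\|_V+2d^{-1/2}\big)^2\le16/d+h\nu^2/2 .$$
So (16) holds with $\Theta=16K/d+N\tau\nu^2/2$. Since $2\sqrt{2\Theta}\le\Theta+2$, the calculation of Appendix E gives
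$$\mathbb EH_K=O\big(\Lambda\Gamma^2/(dN)+N\tau\nu^2\big).$$
The claim follows from (16). ∎

*Proof of Theorem 6.* Let $\mathcal S$ consist of all nonzero coordinate subspaces. Let $q_0$ draw the dimension uniformly and then the support uniformly, and set $\eta=1/(2\sqrt N)$.

Take $S^\circ=S^*$. By (3), we may use $\Theta=K/d$. Also $\ln(1/q_0(S^*))\le(m+1)\ln d$. Hence $\Psi=O(\bar\Psi)$, where $\bar\Psi=\Lambda(Nm^2/d+m\sqrt N)$.

With the constant tolerance $\varepsilon=\Lambda\sqrt{d\bar\Psi/(N\tau)}$, Proposition 1 and Lemma 2(b) give
$$\mathcal R=O\Big(Nd\Lambda^2+\Lambda\sqrt{dN\tau\bar\Psi}\Big)=\widetilde O\big(Nm\sqrt\tau+N^{3/4}\sqrt{dm\tau}\big).\qquad∎$$
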